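# The Accuracy of the Fluid Model in Optimal Control of Markovian Queueing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The average cost scheduling problem is considered for open, subcritically loaded Markovian multiclass queueing networks with linear holding costs. The relative value function $h$ is known to be asymptotic to the value function $J$ of the fluid model. It is shown here that the largest value of $|h-J|$ over states with at most $n$ customers is either $O(n\log n)$ or of exact order $n^{3/2}$. Two conditions on $J$ decide which. The first alternative holds for every positive cost vector once the station speeds avoid finitely many hyperplanes, and the logarithm cannot in general be removed.**

**Under the first alternative, a pointwise estimate is also obtained for the increments of $h$. It implies that a policy solving the optimality equation takes the action prescribed by the fluid model at every state where all queues exceed a power of the logarithm of the population, unless the fluid decision is close to a tie.**

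***Index Terms*—Average cost, fluid models, Markov decision processes, multiclass queueing networks, safety stocks.**

## I. Introduction

THE FLUID model of a queueing network replaces each random flow by its mean. Its optimization is a continuous linear program, for which there is a simplex method [20]. Optimization of the network itself is a Markov decision process (MDP) on an infinite lattice. This paper asks how much of the solution to the second problem is contained in the solution to the first.

The starting point is Meyn's analysis of the policy iteration algorithm [11]. For re-entrant lines he showed that the limiting policy is optimal on the fluid scale, and that its relative value function approximates the fluid cost. In the form developed later (see [3] and [13]), the conclusion is

$$h(x)=J(x)+o(|x|^2),\qquad |x|\to\infty. \tag{1}$$

Policies attaining the optimal cost on the fluid scale were constructed by Maglaras [10] and Bäuerle [2].

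One would like to read (1) as saying that the optimal policy is the fluid policy, modified near the boundary by small safety stocks. This picture underlies much of [13] and [18], but it does not follow from (1). Decisions depend on increments of $h$, which are of order $|x|$ and are therefore hidden in the error term.

The closest quantitative results concern special models or other objectives. Logarithmic safety stocks were analyzed for a tandem queue by Gajrat, Hordijk, and Ridder [7]. Meyn [12] used them to obtain logarithmic bounds on the excess steady-state cost in three small networks. For job shops, fluid schedules have logarithmic error in makespan [6], and linear error in holding cost when processing times are deterministic [4]. We know of no earlier determination of the order of the error in (1) for general networks.

Write $n=|x|+2$. For open, subcritical Markovian networks with preemptive service and positive linear costs we prove the following.

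1) If the fluid model is *nondegenerate*, in the sense of Section III, then $|h(x)-J(x)|\le Cn\log n$ for all $x$. Otherwise the error is at most $Cn^{3/2}$, and it has this order along some ray.

2) Outside finitely many hyperplanes in the space of station speeds, the fluid model is nondegenerate for every cost vector.

3) In a nondegenerate network with $K$ classes, for every state $x$ and class $k$,
$$|h(x+e^k)-h(x)-\partial_kJ(x)|\le Cn(\log n)^2(1+x_k)^{-1/(2K+2)}.$$
This identifies the optimal action at every state outside a boundary layer of polylogarithmic width, provided the fluid decision is not close to a tie.

4) The order $n\log n$ is attained on an open set of three-buffer re-entrant lines. There the optimal policy holds a stock of logarithmic size in a buffer that the fluid solution keeps empty.

The constants depend on the network and the cost. They are not claimed to be uniform in the load.

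A division into degenerate and nondegenerate cases is familiar when the relaxation is a finite linear program, as in revenue management [5], [9] and restless bandits [8]. In a network the state constraints must hold at every instant, and optimal fluid paths run along them. Moreover, the dual solution can be nonunique for harmless reasons, since a buffer may be empty and receive no flow. The criterion below separates these cases from those in which noise is expensive.

Section II describes the two models. Results 1)–4) are proved in Sections III–VI, respectively. The deterministic facts that we need are proved in the Appendix.

## II. Networks and Their Fluid Models

### A. The MDP

There are $K$ customer classes and $d$ stations. The state $\Phi_t\in\mathbb Z_+^K$ lists the buffer contents, and $|x|=\sum_k|x_k|$. The basis vectors are $e^1,\dots,e^K$. The index $0$ stands for the exterior of the network, and $e^0=0$. Class $k$ customers arrive from outside at rate $\lambda_k\ge0$.

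Each station has finitely many *activities*, one of which is idling. A service activity $j$ serves a class $k(j)$ at rate $\mu_j>0$. It sends the completed customer to $l\in\{0,\dots,K\}$ with probability $R_{jl}$. Put

$$v_j=\mu_j\Big(\sum_lR_{jl}e^l-e^{k(j)}\Big),$$

and put $v_j=0$ for idling. In a standard multiclass network each class has one service activity. We allow several, so that dynamic routing and cooperating parallel servers are included.

Let $U$ be the set of vectors $u=(u_j)\ge0$ whose entries sum to one at each station, and let

$$f(u)=\lambda+\sum_ju_jv_j .$$

We say that $u$ *uses* $j$ if $u_j>0$, and that it then *serves* $k(j)$. An *action* is a vertex $a$ of $U$. It belongs to $\mathcal A(x)$ if it serves no class that is empty at $x$.

After uniformization, at most one event occurs in each step. A class $k$ customer arrives with probability $\lambda_k$. For each service activity $j$ used by $a$, a customer moves from $k(j)$ to $l$ with probability $\mu_jR_{jl}$. The mean increment is $f(a)$, and the transition kernel is denoted $P_a$. The one-step cost is $c\cdot x$, where every $c_k>0$.

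Two assumptions are in force throughout.

A1) The classes can be numbered so that every service activity $j$ sends its customer to $\{0,\dots,k(j)-1\}$ with probability at least some $\delta_0>0$. We use this numbering in the proofs.

A2) Some $u\in U$ has $f_k(u)<0$ for all $k$.

For a standard multiclass network, A1) says that the network is open and A2) that every station has load below one. The re-entrant lines of [11] are a special case. Idling is excluded there, a restriction noted in [11] to be harmless for the cost $|x|$.

The symbols $C$ and $\varepsilon$ denote positive constants that may change from line to line. For an initial state $x$ we always write $n=|x|+2$.

Suppose that two copies of the network are driven by the same events and actions, with idling substituted for service of an empty buffer. Then a componentwise ordering of their states is preserved. We call this the *monotone coupling*.

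The optimality equation

$$\eta+h(x)=c\cdot x+\min_{a\in\mathcal A(x)}P_ah(x) \tag{2}$$

has a solution satisfying

$$\eta\ge0,\qquad -C\le h(x)\le C(1+|x|^2). \tag{3}$$

We recall the standard argument [16]. The back-pressure policy [17], which minimizes $x\cdot f(a)$, gives $\|x\|_2^2$ a drift of at most $C-\varepsilon|x|$. It serves some class whenever $x\ne0$, so the empty state is accessible by A1). The expected cost of reaching that state is therefore at most quadratic [11, Th. 4.2]. The discounted value functions $V_\beta$ are nondecreasing by the monotone coupling. Hence $0\le V_\beta(x)-V_\beta(0)\le C(1+|x|^2)$, and a subsequential limit as $\beta\uparrow1$ solves (2) with $\eta$ the optimal average cost.

Only (2) and (3) are used below. By an *optimal policy* we mean any stationary policy attaining the minimum in (2). The action at time $t$ is written $a_t$.

For every nonanticipative policy and bounded stopping time $\tau$, (2) gives

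$$h(x)\le \mathbf E_x\Big[\sum_{t<\tau}(c\cdot\Phi_t-\eta)+h(\Phi_\tau)\Big], \tag{4}$$

with equality under an optimal policy. The same holds if $\tau$ is integrable and the state is bounded up to time $\tau$.

### B. The Fluid Model

A *fluid path* from $y\in\mathbb R_+^K$ is a nonnegative function $\phi(t)=y+\int_0^tf(u(s))\,ds$ with $u(s)\in U$. The fluid value function is

$$J(y)=\inf_\phi\int_0^\infty c\cdot\phi(t)\,dt. \tag{5}$$

Multiplying all rates by a constant divides both $h$ and $J$ by that constant. We may therefore assume that $\sum_k\lambda_k+\sum_j\mu_j\le\frac12$.

For $p\in\mathbb R^K$ let $H(p)=\min_{u\in U}p\cdot f(u)$, and let $U(p)$ be the set of minimizers. Thus $u\in U(p)$ exactly when each station uses only activities that minimize the *index* $p\cdot v_j$ at that station.

Let $p:[0,T]\to\mathbb R^K$ be such that $p(T)=0$ and $m(t):=p(t)+ct$ is nondecreasing in each coordinate. For any Lipschitz function $z$, integration by parts gives

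$$\int_0^Tc\cdot z\,dt=p(0)\cdot z(0)+\int_0^Tp\cdot\dot z\,dt+\int_0^Tz\cdot dm. \tag{6}$$

For a fluid path from $y$ this becomes

$$\int_0^Tc\cdot\phi\,dt=\Big[p(0)\cdot y+\int_0^TH(p)\,dt\Big]+\int_0^T\big(p\cdot f(u)-H(p)\big)\,dt+\int_0^T\phi\cdot dm. \tag{7}$$

The last two terms are nonnegative. We call $p$ a *costate* for $y$ if the bracket equals $J(y)$. In that case every optimal path satisfies *complementary slackness*: $u(t)\in U(p(t))$ for almost every $t$, and $m_k$ is constant on any interval where $\phi_k>0$.

*Theorem 2.1:* The fluid model has the following properties.

1) $J$ is convex, continuous, and homogeneous of degree two, with $\varepsilon|y|^2\le J(y)\le C|y|^2$. There is a $T_0\ge1$ such that, for $T>T_0|y|$, the minimal cost over $[0,T]$ equals $J(y)$ and optimal paths vanish on $[T_0|y|,T]$.

2) If $y\in(0,\infty)^K$ and $T>T_0|y|$, then every subgradient of $J$ at $y$ is the initial value of a costate on $[0,T]$.

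3) From every $y$ there is an optimal path whose control is piecewise constant, with finitely many pieces.

4) $|J(y)-J(z)|\le C(|y|+|z|)\,|y-z|$.

5) If $J$ is differentiable on $(0,\infty)^K$, then $\nabla J$ has a Lipschitz extension to $\mathbb R_+^K$. For all $y,z\in\mathbb R_+^K$ and $u\in U$,
$$0\le J(z)-J(y)-\nabla J(y)\cdot(z-y)\le C|z-y|^2, \tag{8}$$
$$\Gamma(y,u):=c\cdot y+\nabla J(y)\cdot f(u)\ge0. \tag{9}$$
Equality holds in (9) exactly when $u\in U(\nabla J(y))$. □

Duality and piecewise constant solutions for continuous linear programs are due to [1], [14], and [20]. The Appendix gives a direct proof of the version stated here.

## III. The Error in the Fluid Approximation

We call the fluid model *nondegenerate* if both of the following hold.

F1) $J$ is differentiable on $(0,\infty)^K$.

F2) For every $y\in\mathbb R_+^K$ there is a $u\in U(\nabla J(y))$ such that $f_k(u)>0$ whenever $u$ serves $k$ and $y_k=0$.

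Condition F2) says that the empty buffers being served can all be replenished at no first-order cost. Write

$$g=h-J.$$

*Theorem 3.1:* Suppose that A1) and A2) hold.

1) For all $x$, $-Cn\le g(x)\le Cn^{3/2}$.

2) If the fluid model is nondegenerate, then $|g(x)|\le Cn\log n$ for all $x$.

3) Otherwise there is a $y\in\mathbb R_+^K$ such that $g(\lfloor ry\rfloor)\ge\varepsilon r^{3/2}$ for all large integers $r$.

For example, take two queues in series with equal service rates $\mu$ and cost $|x|$. Then $J(y)=|y|^2/(2(\mu-\lambda))$ is smooth. When only the upstream buffer is occupied, the downstream station must work at full rate, and its buffer cannot be made to grow. Thus F2) fails, and the error has order $n^{3/2}$.

### A. Bounds for All Networks

*Proof of 1):* Extend $\Phi$ to real times by linear interpolation. Its mean is a fluid path, with control $\mathbf E[a_t]$ on $[t,t+1)$. Under an optimal policy, (3) and (4) give, for integers $T\ge1$,

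$$\mathbf E_x\int_0^Tc\cdot\Phi_t\,dt\le h(x)+CT. \tag{10}$$

For $T=\lceil T_0n\rceil$ the left side is at least $J(x)$. This proves the lower bound.

For the upper bound we track an optimal fluid path $(\phi,u)$ from $x$, as in [2]. At time $t$ draw an action with mean $\int_t^{t+1}u(s)\,ds$, and idle wherever the chosen buffer is empty.

Let $D_t=(\Phi_t-\phi(t))^+$. If activity $j$ is blocked, then coordinate $k(j)$ of $D_t$ is zero, so $D_t\cdot v_j\ge0$. The conditional mean increment of $\Phi-\phi$ therefore has nonpositive inner product with $D_t$. Since $\|(a+b)^+\|_2\le\|a^++b\|_2$ for any vectors $a$ and $b$, it follows that $\mathbf E\|D_t\|_2^2\le Ct$.

Now $\Phi_t\le\phi(t)+D_t$ and $\phi(T)=0$, so (3) and (4) yield $h(x)\le J(x)+CT^{3/2}$. □

We record a consequence under F1). For an optimal policy, (4) gives

$$g(x)=\mathbf E_x\Big[\sum_{t<T}\big(c\cdot\Phi_t-\eta+P_{a_t}J(\Phi_t)-J(\Phi_t)\big)+g(\Phi_T)\Big].$$

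By (8) and the lower bound just proved,

$$\mathbf E_x\sum_{t<T}\Gamma(\Phi_t,a_t)\le g(x)+C(n+T). \tag{11}$$

### B. The Nondegenerate Case

*Proof of 2):* Choose $u(y)$ as in F2), depending only on the face $U(\nabla J(y))$ and the zero set of $y$. Only finitely many controls are chosen. Hence the positive drifts required in F2) are all at least some $\theta\in(0,1)$. Put $L=\lceil(3/\theta)\log n\rceil$.

Run an auxiliary network $X$ from $X_0=x+L\sum_ke^k$. Let $Y_t$ be obtained from $X_t$ by setting to zero all coordinates that are at most $L$. At time $t$ draw an action with mean $u(Y_t)$. The real network follows by the monotone coupling, so $\Phi_t\le X_t$.

Until $X$ first has an empty buffer, (8), (9), and the Lipschitz property of $\nabla J$ give

$$\mathbf E[J(X_{t+1})-J(X_t)\mid X_t]\le-c\cdot X_t+C_1L. \tag{12}$$

Choose $C_2$ so that the right side is at most $-\frac12c\cdot X_t$ when $|X_t|>C_2L$. Set $W=\sqrt J$, which is Lipschitz by Theorem 2.1. Let $\tau$ be the first time at which one of the following occurs:

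- i) $|X_t|\le C_2L$;
- ii) $W(X_t)\ge W(X_0)+n$;
- iii) some buffer of $X_t$ is empty.

Before $\tau$, concavity of the square root and (12) show that $W(X_t)$ has drift at most $-\varepsilon$. Thus $\mathbf E\tau\le Cn$. Its increments are bounded, so $\exp(\varepsilon'W(X_{t\wedge\tau}))$ is a supermartingale for some $\varepsilon'>0$. Stopping by ii) therefore has probability at most $e^{-\varepsilon'n}$.

Next fix $k$, and let $\Delta$ be the increment of $X_t(k)$ at a time $t<\tau$. If $X_t(k)\le L$, then either $k$ is not served or $\Delta$ has conditional mean at least $\theta$. Since $|\Delta|\le1$, the conditional mean of $e^{-\theta\Delta}$ is at most one in both cases. If $X_t(k)>L$, then $X_{t+1}(k)\ge L$. So $e^{-\theta X_t(k)}$ always has drift at most $e^{-\theta L}$. Stopping by iii) therefore has probability at most

$$K(1+\mathbf E\tau)e^{-\theta L}\le Cn^{-2}.$$

Since $|X_t|\le Cn$ up to time $\tau$, these estimates give $\mathbf E|X_\tau|^2\le CL^2$. From (3), (4), and (12),

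$$h(x)\le J(X_0)+C_1L\,\mathbf E\tau+CL^2\le J(x)+Cn\log n. \qquad\square$$

### C. The Degenerate Case

Two elementary facts are needed. First, the state stays put with probability at least $\frac12$. Hence the conditional variance of any linear function of its increment is at least half the conditional second moment.

Second, let $M$ be a sum of $T$ martingale differences bounded by $b$. Then $\mathbf EM^4\le Cb^4T^2$ by Azuma's inequality. Hölder's inequality gives $\mathbf E|M|\ge(\mathbf EM^2)^{3/2}(\mathbf EM^4)^{-1/2}$, so

$$\mathbf EM^2\ge\varepsilon b^2T\quad\Longrightarrow\quad\mathbf E|M|\ge\varepsilon'b\sqrt T. \tag{13}$$

*Proof of 3) when F1) fails:* Some $y\in(0,\infty)^K$ has two distinct subgradients. Take corresponding costates on $[0,T]$, with $T$ an integer. The rescaling $p\mapsto rp(\cdot/r)$ turns them into costates $p^1,p^2$ for $ry$ on $[0,rT]$. Their suprema and total variations are $O(r)$.

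Run an optimal policy from $x=\lfloor ry\rfloor$. Write $\Delta_t=\Phi_{t+1}-\Phi_t$, let a bar denote the average over $[t,t+1]$, and put

$$M^i=\sum_{t<rT}\bar p^{\,i}_t\cdot(\Delta_t-f(a_t)).$$

Applying (6) to the sample path gives

$$\int_0^{rT}c\cdot\Phi\,dt\ge J(x)-Cr+M^i+\int_0^{rT}\Phi\cdot dm^i,\qquad i=1,2.$$

Take expectations, first for each $i$ and then after maximizing over $i$. Using (10), we obtain

$$\mathbf E\int\Phi\cdot dm^i\le g(x)+Cr,\qquad \tfrac12\mathbf E|M^1-M^2|\le g(x)+Cr. \tag{14}$$

It remains to show that the policy cannot avoid noise in the direction $\psi=p^1-p^2$. Let $\chi_k(t)=|\psi_k(t)|$. Every increment of $\Phi$ has the form $e^l-e^k$ with $0\le k,l\le K$, so $|\chi\cdot\dot\Phi|\le|\psi\cdot\dot\Phi|$. The variation of $\chi$ is dominated coordinatewise by $dm^1+dm^2$, and $\chi(rT)=0$. Integration by parts gives

$$\varepsilon r^2\le\chi(0)\cdot x\le\int_0^{rT}|\psi\cdot\dot\Phi|\,dt+\int_0^{rT}\Phi\cdot d(m^1+m^2).$$

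The first integral differs from $\sum_t|\bar\psi_t\cdot\Delta_t|$ by $O(r)$.

If $g(x)\ge r^{3/2}$ there is nothing to prove. Otherwise, (14) shows that $\sum_t\mathbf E|\bar\psi_t\cdot\Delta_t|\ge\varepsilon r^2$ for large $r$. By the Cauchy–Schwarz inequality,

$$\mathbf E(M^1-M^2)^2\ge\tfrac12\sum_{t<rT}\mathbf E(\bar\psi_t\cdot\Delta_t)^2\ge\varepsilon r^3.$$

Now (13), with $b=Cr$, and (14) give $g(x)\ge\varepsilon r^{3/2}$. □

For the other kind of degeneracy we use a separation argument.

*Lemma 3.2:* Suppose that F1) holds. Let $y\ne0$ and $F=U(\nabla J(y))$. There are $u^0\in F$ and $\xi\in\mathbb R_+^K$ such that:

1) $\xi\cdot y=0$, and $\xi\cdot f(u)\le0$ for all $u\in F$;

2) $f_k(u^0)=0$ if $\xi_k>0$;

3) $f_k(u^0)>0$ if $y_k=\xi_k=0$.

In particular, if F2) fails at $y$, then $u^0$ serves a class with $\xi_k>0$.

*Proof:* Let $E=\{k:y_k=0\}$ and $F_0=\{u\in F:f_k(u)\ge0\text{ for }k\in E\}$. The first control of the path in Theorem 2.1, part 3), lies in $F_0$.

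Let $S$ consist of those $k\in E$ for which $f_k$ vanishes on $F_0$. By averaging, some $u^0\in F_0$ has $f_k(u^0)>0$ for all $k\in E\setminus S$. The maximum of $\sum_{k\in S}f_k$ on $F_0$ is zero. Linear programming duality therefore gives $\beta\ge0$, supported on $E$, such that $\xi=\mathbf 1_S+\beta$ satisfies 1). Evaluating at $u^0$ shows that $\beta$ vanishes off $S$. □

*Proof of 3) when F1) holds and F2) fails:* Let F2) fail at $y$. Then $y\neq0$, since at the origin all stations may idle. Take $F$, $u^0$, and $\xi$ from the lemma, and let $S$ be the support of $\xi$.

We claim that every vertex of $F$ changes $\xi\cdot\Phi$ with positive probability. Suppose that some vertex does not. Then $\xi\cdot\lambda=0$, and $\xi\cdot v_j=0$ for each of its activities. Changing the activity at one station at a time shows that $\xi\cdot v_j\le0$ for every activity used in $F$. Since $\xi\cdot f(u^0)=0$, equality holds for each activity used by $u^0$.

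It follows that under $u^0$ nothing enters $S$ from outside $S$. As $f_k(u^0)=0$ on $S$, nothing leaves $S$, and nothing enters an unserved class of $S$. The classes of $S$ served by $u^0$ thus form a nonempty set that customers cannot leave. This contradicts A1) and proves the claim.

Run an optimal policy from $x=\lfloor ry\rfloor$ for $T=\lfloor\delta r\rfloor$ steps, and let $N$ count the steps with $a_t\notin F$. Each action $a\notin F$ has $\Gamma(y,a)>0$. Since $\Gamma$ is Lipschitz and homogeneous in the state, a small fixed $\delta$ ensures that $\Gamma(\Phi_t,a_t)\ge\varepsilon r$ at all these steps. Thus (11) gives

$$g(x)\ge\varepsilon r\,\mathbf EN-Cr. \tag{15}$$

The process $\xi\cdot\Phi_t$ starts at zero and stays nonnegative. Its drift is nonpositive when $a_t\in F$. Its martingale part $M$ at time $T$ therefore satisfies $M\ge-CN$, so $\mathbf E|M|\le C\,\mathbf EN$.

By the claim, $\mathbf EM^2\ge\varepsilon(T-\mathbf EN)$. Either $\mathbf EN\ge T/2$, or (13) gives $\mathbf EN\ge\varepsilon\sqrt T$. In both cases (15) completes the proof. □

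## IV. Nondegeneracy for Almost All Rates

We now give a sufficient condition for F1) and F2) that involves neither $J$ nor $c$. A *resonance* is a pair $u\in U$, $\xi\in\mathbb R^K\setminus\{0\}$ with the following properties.

R1) $f_k(u)=0$ whenever $\xi_k\ne0$.

R2) At each station, $\xi\cdot v_j$ is the same for all activities used by $u$.

R3) Every class with $\xi_k\neq0$ is served by $u$.

For two equal-rate queues in series, a resonance is obtained by running both at full rate and letting $\xi$ be the indicator of the downstream buffer. The condition is related to the general position hypothesis of [20]. Requirement R3) exempts buffers that carry no flow.

*Theorem 4.1:* Suppose that A1) holds.

1) If A2) holds and there is no resonance, then the fluid model is nondegenerate for every positive cost vector.

2) Multiply all service rates at station $\sigma$ by $\kappa_\sigma>0$. The vectors $\kappa$ for which a resonance exists lie in finitely many affine hyperplanes of $\mathbb R^d$.

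*Proof:* We begin with a maximum principle.

(M) If every class with $\xi_k\ne0$ has a service activity $j$ with $\xi\cdot v_j=0$, then $\xi=0$.

Indeed, if $\max_k\xi_k>0$, the lowest-numbered maximizer contradicts A1). The same argument applies to $-\xi$.

*Proof of 2).* Fix a set $A$ of activities that meets every station, and a set $S$ of classes, each served by an activity in $A$. Consider the vectors supported on $S$ for which $\xi\cdot v_j$ is constant on the part of $A$ at each station. They form a linear space that does not depend on $\kappa$.

If this space is nonzero, fix a nonzero element $\xi$, and write its value at station $\sigma$ as $\kappa_\sigma\zeta_\sigma$. By (M), $\zeta\ne0$. Any resonance whose two supports are $A$ and $S$ has $f_k(u)=0$ on $S$. It therefore forces

$$\xi\cdot\lambda+\sum_\sigma\kappa_\sigma\zeta_\sigma=0 .$$

There are finitely many pairs $(A,S)$, which proves 2).

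*Proof of 1).* If a class is not served by $u$ and has $f_k(u)\le0$, then it receives no flow. Deleting that coordinate from a vector $\xi$ changes no index $\xi\cdot v_j$ of an activity used by $u$. The absence of resonances thus implies the following.

(R) If $(u,\xi)$ satisfies R1) and R2), then $\xi$ vanishes on the classes served by $u$, and $\xi\cdot v_j=0$ for all activities used by $u$.

To prove F1), let $y\in(0,\infty)^K$ and $T>T_0|y|$. Take an optimal path $\phi$ on $[0,T]$ with piecewise constant control, and let $p$ be any costate.

By (7) on $[t,T]$, we have $J(z)\ge p(t)\cdot z+\int_t^TH(p)$ for all $z\geq 0$, with equality at $z=\phi(t)$. So $s\mapsto J(\phi(s))-p(t)\cdot\phi(s)$ is minimal at $s=t$. Differentiate inside a piece and use complementary slackness to get $H(p(t))=-c\cdot\phi(t)$ almost everywhere. Hence

$$H(p(t-))=H(p(t+)),\qquad 0<t<T. \tag{16}$$

Let $t$ be a breakpoint, with controls $u^-$ before it and $u^+$ after it. Then $u^\pm\in U(p(t\pm))$. The jump of $p$ at $t$ is nonnegative. It is supported on classes with $\phi_k(t)=0$, and these have $f_k(u^-)\le0$. Therefore

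$$H(p(t+))\le p(t+)\cdot f(u^-)\le p(t-)\cdot f(u^-)=H(p(t-)).$$

Equality holds throughout by (16). We conclude that:

- a) both $u^-$ and $u^+$ belong to $U(p(t+))$;
- b) $p_k$ has no jump at $t$ if $\phi_k>0$ just before $t$.

Now let $\psi=p^1-p^2$ be the difference of two costates. We show by backward induction that, on each open piece, $\psi_k=0$ for every class that is nonempty there. This is vacuous on the last piece, where $\phi=0$.

Assume it on the piece following $t$. At almost every time $s$ in that piece, $(u^+,\psi(s))$ satisfies R1) and R2). By (R), the vector $\xi=\psi(t+)$ has $\xi\cdot v_j=0$ for all $j$ used by $u^+$. By a), applied to both costates, the same is true for all $j$ used by $u^-$.

The vector $\xi$ is supported on classes that are empty at time $t$. Delete the coordinates not served by $u^-$, which changes none of the indices used by $u^-$, and apply (M). This shows that $\xi_k=0$ for every class served by $u^-$.

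A class that is nonempty just before $t$ is either served by $u^-$ or nonempty at $t$. In both cases $\xi_k=0$. By b) and complementary slackness, $\psi_k$ vanishes on the preceding piece. This completes the induction.

All classes are nonempty near time zero, so $\psi(0)=0$. By Theorem 2.1, part 2), the subgradient at $y$ is unique. This proves F1).

Finally, take $(u^0,\xi)$ from Lemma 3.2. The pair satisfies R1). It also satisfies R2), because $u^0$ maximizes $\xi\cdot f$ over $F$. By (R), $u^0$ serves no class with $\xi_k>0$. This proves F2). □

## V. The Structure of Optimal Policies

The bound in Theorem 3.1, part 2), is still larger than one increment of $h$. The randomness of the network allows us to pass from values to increments.

*Theorem 5.1:* Suppose that A1) and A2) hold and that the fluid model is nondegenerate. Then for all $x$ and $k$,

$$|h(x+e^k)-h(x)-\partial_kJ(x)|\le Cn(\log n)^2(1+x_k)^{-1/(2K+2)}. \tag{17}$$

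The proof follows $g$ along translates of one optimal trajectory. Each translate varies little over a typical time window, and each movement of a customer makes two translates meet.

*Proof:* We show by induction on $k$ that

$$|g(x+e^k)-g(x)|\le Cn(\log n)^2(1+x_k)^{-1/(2k+2)}. \tag{18}$$

With (8), this gives (17). Assume (18) for the classes below $k$, and write $q=x_k$ and $G=n\log n$. For bounded $q$, (18) follows from Theorem 3.1, so let $q$ be large. It suffices to bound $g(x+D)-g(x)$ from above for both $D=e^k$ and $D=-e^k$.

Run an optimal policy from $x$ up to time $T=2\lceil T_0n\rceil$. All states considered below have norm at most $Cn$, so $|g|\le CG$ on them.

*Step 1: Time windows.* Set

$$\ell=\lceil q^{k/(k+1)}\rceil,\qquad \nu_l=\lceil4K/\delta_0\rceil^{\,l}\,\ell,\qquad N=\lfloor q/(2\nu_k)\rfloor .$$

Then $N\ge\varepsilon q^{1/(k+1)}$. Let $\tau_i$ be the first time by which $i\nu_k$ class $k$ services have been completed, or $T$ if that is earlier. For $0\le i<N$, *window* $i$ is $[\tau_i,\tau_{i+1}]$. Up to time $\tau_N$ we have $\Phi_t(k)\ge q/2$.

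Call a window *typical* if both of the following hold:

- it contains $\nu_k$ class $k$ completions;
- for every $l\le k$ with at least $\nu_l$ completions in the window, at least $\delta_0\nu_l/2$ of the first $\nu_l$ go to $\{0,\dots,l-1\}$.

The mean cost over $[0,T/2]$ is at least $J(x)$. By (10), the mean cost over $[T/2,T]$ is then at most $CG$. If the first requirement fails, then $\Phi_t(k)\ge q/2$ throughout $[0,T]$. By Markov's inequality, this has probability at most $C(\log n)/q$.

By A1) and Chebyshev's inequality for martingales, the second requirement fails with probability at most $C/\ell$. Hence

$$\mathbf P(\text{window } i\text{ is not typical})\le C(\log n)/q+C/\ell. \tag{19}$$

*Step 2: Moving the increment forward in time.* Put $b=\lfloor\sqrt q\rfloor$ and

$$\Theta(z)=h(z+D)-h(z)+b^{-1}\big(h(z-bD)-h(z)\big).$$

Before $\tau_N$, the action $a_t$ is admissible at both $\Phi_t+D$ and $\Phi_t-bD$. Use (2) as an inequality at these two states and as an equality at $\Phi_t$. The linear costs cancel, so $\Theta(\Phi_{t\wedge\tau_N})$ is a submartingale.

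By (8), $\Theta(z)=g(z+D)-g(z)+O(b+G/b)$. Optional stopping gives, for each $i<N$,

$$g(x+D)-g(x)\le\mathbf E\,|g(\Phi_{\tau_i}+D)-g(\Phi_{\tau_i})|+CGq^{-1/2}. \tag{20}$$

*Step 3: Oscillation of the translates.* Let $B=0$ if $D=e^k$, and $B=-e^k$ if $D=-e^k$. For $0\le l\le k$ define

$$Z_t^l=g(\Phi_{t\wedge\tau_N}+B+e^l).$$

The absolute value in (20) is $|Z^k_{\tau_i}-Z^0_{\tau_i}|$.

Before $\tau_N$, the action $a_t$ is admissible at each translated state. By (2), (8), and the Lipschitz property of $\Gamma$, the drift $d_t$ of $Z^l$ is at least $-\Gamma(\Phi_t,a_t)-C$. Thus $\mathbf E\sum_td_t^-\le CG$ by (11). Since $|Z^l|\le CG$, it follows that $\mathbf E\sum_t|d_t|\le CG$. Consequently

$$\sum_t\mathbf E(Z^l_{t+1}-Z^l_t)^2=\mathbf E(Z^l_T)^2-(Z_0^l)^2-2\sum_t\mathbf E[Z_t^ld_t]\le CG^2.$$

Let $O_i^l$ be the maximum minus the minimum of $Z^l$ over window $i$. Apply Doob's inequality to the martingale part in each window, and then the Cauchy–Schwarz inequality over the windows. This gives

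$$\frac1N\sum_{i<N}\mathbf E\,O_i^l\le CGN^{-1/2}. \tag{21}$$

*Step 4: Joining the translates.* Consider a typical window, and a class $l\le k$ with at least $\nu_l$ completions in it. Some $l'<l$ receives at least $\delta_0\nu_l/(2K)\ge2\nu_{l'}$ customers from $l$. If $l'\ne0$, then class $l'$ either has $\nu_{l'}$ completions of its own or holds at least $\ell$ customers at the end of the window.

Starting from $k$, we obtain a sequence $k=l_0>l_1>\dots>l_s$ such that each move $l_a\to l_{a+1}$ occurs in the window. Either $l_s=0$ or $\Phi_{\tau_{i+1}}(l_s)\ge\ell$.

If a customer moves from $l$ to $l'$ at step $t$, then $\Phi_{t+1}+e^l=\Phi_t+e^{l'}$, and so

$$Z^l_{t+1}=Z^{l'}_t .$$

The ranges of successive translates along the sequence therefore intersect. If $l_s\ne0$, the induction hypothesis bounds $|Z^{l_s}-Z^0|$ at time $\tau_{i+1}$ by $CG(\log n)\ell^{-1/(2k)}$. Thus, in a typical window,

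$$|Z^k_{\tau_i}-Z^0_{\tau_i}|\le\sum_{l=0}^kO_i^l+CG(\log n)\ell^{-1/(2k)}.$$

Average (20) over $i$, using this bound, (19), and (21):

$$g(x+D)-g(x)\le CG\Big(\frac1{\sqrt q}+\frac1{\sqrt N}+\frac{\log n}{q}+\frac1\ell+\frac{\log n}{\ell^{1/(2k)}}\Big).$$

Each term in parentheses is at most $C(\log n)q^{-1/(2k+2)}$. This proves (18). □

*Corollary 5.2:* Under the assumptions of Theorem 5.1, let $x$ be a state with no empty buffer. At each station, the activity chosen by any optimal policy minimizes the fluid index $\nabla J(x)\cdot v_j$ to within

$$Cn(\log n)^2\big(\min_kx_k\big)^{-1/(2K+2)}.$$

In particular, for each $\delta>0$ there is a $C_\delta$ with the following property. Suppose that $\min_kx_k\ge C_\delta(\log n)^{4K+4}$, and that one activity has a fluid index at least $\delta|x|$ below all others at its station. Then every optimal policy uses that activity at $x$.

*Proof:* The minimization in (2) separates over stations. Idling has value zero, and a service activity has value

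$$\mu_j\sum_lR_{jl}\big(h(x-e^{k(j)}+e^l)-h(x)\big).$$

Apply (17) at $x-e^{k(j)}$, and use the Lipschitz property of $\nabla J$. □

## VI. Safety Stocks

The logarithm in Theorem 3.1 appears when a station must stay busy on buffers that are costly to stock.

*Theorem 6.1:* Suppose that A1) and A2) hold, and let $p$ be a costate for $y$ on $[0,T]$. Suppose that there are a station $\sigma$, a set $S$ of classes, an interval $I\subset[0,T]$ of positive length, and $\delta>0$ such that, on $I$:

1) $m_k(t)-\delta t$ is nondecreasing for each $k\in S$;

2) every activity at $\sigma$ that does not serve a class in $S$, idling included, has index $p(t)\cdot v_j$ at least $\delta$ above the minimum at $\sigma$.

Then $g(\lfloor ry\rfloor)\ge\varepsilon r\log r$ for all large integers $r$.

If the fluid model is also nondegenerate, then under any optimal policy started at $\lfloor ry\rfloor$, the expected content of $S$, averaged over the time interval $rI$, lies between $\varepsilon\log r$ and $C\log r$ for large $r$.

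*Proof:* Extending $p$ by zero, we may take $T$ to be an integer. Run an optimal policy from $x=\lfloor ry\rfloor$. Let $Q_t$ be the content of $S$, and let $B_t$ be the event that $\sigma$ does not serve $S$ at time $t$. Sums below are over integers $t$ with $[t,t+1]\subset rI$.

Apply (7) to the mean path and the costate $rp(\cdot/r)$. Together with (10), this gives

$$g(x)+Cr\ge\delta\sum_t\big(\mathbf EQ_t+r\,\mathbf P(B_t)\big). \tag{22}$$

Whenever $\sigma$ serves $S$, the next event lowers $\sum_{k\in S}k\,\Phi_t(k)$ with probability at least $\theta:=\delta_0\min_j\mu_j$. When this sum reaches zero, $\sigma$ cannot serve $S$. Hence, if $Q_t\le\ell$, one of $B_t,\dots,B_{t+K\ell}$ occurs with conditional probability at least $\theta^{K\ell}$.

Take $\ell=\lfloor\varepsilon\log r\rfloor$, with $\varepsilon$ so small that $\theta^{K\ell}\ge r^{-1/2}$. Then

$$\sum_t\mathbf P(Q_t\le\ell)\le(K\ell+1)\Big(1+\sqrt r\sum_t\mathbf P(B_t)\Big).$$

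If $\sum_t\mathbf P(B_t)\ge r^{1/4}$, the first assertion follows from (22). Otherwise the right side above is $o(r)$, so $\sum_t\mathbf EQ_t\ge\varepsilon r\log r$, and (22) again applies.

In the nondegenerate case the left side of (22) is $O(r\log r)$. This rules out the first possibility and also gives the upper bound on the content. □

To apply the theorem, consider the three-buffer re-entrant line studied in [19], with cost $|x|$. We number the classes here along the route. Customers arrive to class 1 at rate $\lambda$. The first station serves classes 1 and 3, and the second serves class 2. Assume that

$$1/\mu_1+1/\mu_3<1/\mu_2<1/\lambda. \tag{23}$$

Put $b=\mu_3/\mu_1$, $T=2+b$, and $\gamma=\mu_3(1-\mu_2/\mu_1)$. Then $\gamma>\mu_2$ by (23). Start from

$$y=\big(T(\mu_2-\lambda),\ 0,\ \gamma-\mu_2\big).$$

Serve classes 1 and 2 at rate $\mu_2$ on $[0,T]$. Serve class 3 at rate $\gamma$ on $[0,1]$ and at rate $\mu_2$ on $[1,T]$. This path empties the network at time $T$. Define

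$$p_1(t)=T-t,\qquad p_3(t)=(1-t)^+,\qquad p_2=p_1-bp_3 .$$

Both service indices at the first station equal $-\mu_3p_3$, and this station is fully busy on $[0,1]$. The service index at the second station is $-\mu_2(1+bt)$ on $[0,1]$ and $-\mu_2(T-t)$ afterwards. Each $m_k$ is nondecreasing, and it is constant while buffer $k$ is nonempty.

The last two terms of (7) therefore vanish, so the path is optimal and $p$ is a costate. Since $\dot m_2=b$ on $[0,1]$, Theorem 6.1 applies with $S=\{2\}$ and $I=[0,1]$. By Theorems 3.1 and 4.1, the worst-case error has exact order $n\log n$ for all station speeds satisfying (23) outside finitely many lines.

## VII. Conclusions and Extensions

For almost all station speeds, the fluid model determines the relative value function of a subcritical Markovian network up to $O(n\log n)$. It also determines the optimal action away from near ties and from a polylogarithmic boundary layer. Several questions are not settled here.

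1) Theorem 6.1 is only a sufficient condition for the logarithm to appear. We have not characterized the networks with error $O(n)$, nor found the coefficient of $n\log n$.

2) The exponent in (17) comes from the induction over classes and is unlikely to be sharp.

3) The lower bound under failure of F2), and the proof of Theorem 4.1, use the fact that stations choose their activities separately. We make no claim for switches or wireless networks with joint constraints.

4) General service distributions, and bounds that are uniform as the load approaches one, would require further arguments.

## Appendix
## The Fluid Value Function

We prove the five parts of Theorem 2.1 in order.

*Proof of 1):* Let $z\ge0$ be small. By A2), some $u\in U$ has $f(u)\le-z$. Choose one with the least total service effort. If $f_k(u)<-z_k$, a little effort could be moved from class $k$ to idling without violating any constraint. Hence $f(u)=-z$.

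Any state $y$ can therefore be drained along a straight line in time $C|y|$ and then held at zero, at cost at most $C|y|^2$. Bounded speed gives the lower bound. Convexity and homogeneity follow from the linearity of the dynamics and the cost.

An optimal path on $[0,T]$ exists by the Arzelà–Ascoli theorem, since $f(U)$ is compact and convex. Its remaining cost $I(t)=\int_t^Tc\cdot\phi$ satisfies $I(t)\le C|\phi(t)|^2$. Hence $\dot I\le-\varepsilon\sqrt I$, and $I$ vanishes from time $T_0|y|$ onward. This proves the statement about finite horizons.

The same compactness shows that $J$ is lower semicontinuous. A finite convex function on a polyhedron is upper semicontinuous [15, Th. 10.2], so $J$ is continuous. □

*Proof of 2):* For continuous $w:[0,T]\to\mathbb R^K$, let $V(w)$ be the infimum of $\int_0^Tc\cdot z$ over nonnegative paths of the form $z(t)=w(t)+\int_0^tf(u)$. The function $V$ is convex and nonnegative. It is bounded near the constant function $y$, as one sees by idling all stations, and so it is continuous there. It agrees with $J$ on nearby constants.

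Let $\pi$ be a subgradient of $J$ at $y$. On constant functions, $\pi$ is dominated by the directional derivative of $V$ at $y$. The Hahn–Banach and Riesz theorems give a vector measure $\nu$ such that

$$\nu([0,T])=\pi,\qquad V(w)\ge J(y)+\int(w-y)\cdot d\nu .$$

Put $p(0)=\pi$, and $p(t)=\nu((t,T])$ for $t>0$. For any continuous $z\ge0$ and any control $u$, take $w(t)=z(t)-\int_0^tf(u)$. This gives

$$\int_0^Tc\cdot z\,dt-\int z\cdot d\nu\ \ge\ J(y)-\pi\cdot y-\int_0^Tp\cdot f(u)\,dt .$$

Since $z\ge0$ is arbitrary, $c\,dt-d\nu$ is a nonnegative measure. Thus $p(t)+ct$ is nondecreasing. Taking $z=0$ and $u(t)\in U(p(t))$ shows that the bracket in (7) is at least $J(y)$. The reverse inequality follows from (7). □

*Proof of 3):* First let $y\in(0,\infty)^K$, with optimal path $\phi$ and costate $p$ on $[0,T]$. Replacing $\phi$ by its chord on any interval gives another fluid path. So the integral of $c\cdot\phi$ over an interval never exceeds that of its chord. It follows that $c\cdot\phi$ is convex.

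Partition the times according to two sets: the set $E$ of empty classes, and the set $A$ of activities whose index is minimal at their station. The number of cells is at most a constant $N_0$ that depends only on the network.

Almost every time $t$ in a cell is a limit point of the cell, and a point of differentiability of both $\phi$ and $p$. At almost every such time:

- $u(t)$ is supported on $A$, and $\dot\phi(t)=f(u(t))$;
- $\dot\phi_k(t)=0$ for $k\in E$, and $c_k+\dot p_k(t)=0$ for $k\notin E$;
- $\dot p(t)\cdot(v_i-v_j)=0$ for $i,j\in A$ at the same station.

For two such times $t,t'$ in one cell, let $z=\dot\phi(t)-\dot\phi(t')$. Then $\dot p(t)\cdot z=0$ and $(c+\dot p(t))\cdot z=0$. Hence $c\cdot z=0$.

The convex function $c\cdot\phi$ thus has at most $N_0$ slopes, and so at most $N_0$ linear pieces. Replacing $\phi$ by its chord on each piece leaves the cost unchanged.

For $y$ on the boundary, approximate it from the interior, take limits of the breakpoints and controls, and use the continuity of $J$. □

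*Proof of 4) and 5):* Describe a path with $N_0$ pieces, ending at zero, by the vector $\omega$ of times spent on each activity in each piece. The constraints are homogeneous and linear in $(y,\omega)$, and the cost is a quadratic form in $(y,\omega)$. Its minimum over $\omega$ is $J(y)$.

A minimizer is a critical point on the affine space defined by its active constraints. For a fixed active set, the critical pairs $(y,\omega)$ form a linear space. Critical points with the same $y$ have the same cost, so this cost is a quadratic form in $y$. Therefore $J$ agrees at every point with one of finitely many quadratic forms.

By continuity, the restriction of $J$ to any segment consists of finitely many pieces of these forms. This proves 4).

If $J$ is differentiable on the open orthant, the first derivatives of these pieces match, and their second derivatives in unit directions are uniformly bounded. Both $J$ and $C\|y\|_2^2-J$ are then convex. So $\nabla J$ is Lipschitz and extends to the closed orthant, which gives (8).

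At an interior point, applying any constant control for a short time gives $\Gamma(y,u)\ge0$. The first piece of an optimal path gives equality. Thus $c\cdot y+H(\nabla J(y))=0$ in the interior, and by continuity everywhere. This proves (9). □
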